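# A Memory–Pass–Sample Tradeoff for Policy Evaluation with Arbitrary Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear TD stores $O(d)$ numbers and converges for any $d$ features, but its rate degrades with their conditioning. LSTD is insensitive to conditioning but stores $d^2$ numbers. We ask whether repeated sweeps over the data can replace this memory. We prove that any algorithm that keeps $M$ words, makes $K$ passes over $T$ transitions, and always improves on the zero predictor must satisfy $KM\log^3T=\Omega(d^2)$. Words have the same polynomial length as the feature entries. Hence, with linear memory and $d^{1-\delta}$ passes, $2^{\Omega(d^{\delta/3})}$ transitions are necessary. The bound holds on-policy, for discounted and average rewards, on problems that LSTD solves in one pass. The proof rests on a new communication lower bound for Gaussian samples placed at the leaves of a tree.

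## 1 Introduction

Temporal difference learning (TD, Sutton, 1988) with linear features is attractive because it keeps only a few vectors in memory. Its theory no longer requires independent features: Wang and Zhang (2024) prove convergence for arbitrary features, and Xie et al. (2025) prove $L^2$ rates for discounted and average rewards. The constants in these rates depend on the smallest nonzero curvature that the features induce, and can be arbitrarily bad. Curvature-free rates (Lee and Orabona, 2025; Kobeissi and Berthier, 2026) pay instead for the size of the solution.

Least-squares TD (LSTD, Bradtke and Barto, 1996) depends only on the span of the features, but it stores a $d\times d$ matrix. A common way to approach its data efficiency without that matrix is to sweep over the same transitions repeatedly. With enough sweeps this works, since linear systems can be solved in nearly linear space from polynomially many matrix–vector products (Liu et al., 2025). The cost of arbitrary features is therefore a question about memory, passes, and samples together.

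We show that **for polynomial sample sizes, LSTD minimizes the product of memory and passes up to a factor $O(\log^3d)$** (Theorem 1). The result covers every update rule and allows nonlinear predictors. The same resources are needed to tell whether the features are linearly independent (Theorem 2), which quantifies a difficulty that motivates Xie et al. (2025). Both statements follow from a lower bound for tree protocols (Theorem 3). Table 1 compares the result with earlier work.

| | Problem | Passes | Samples ruled out |
|---|---|---|---|
| Raz (2016) | Parity | 1 | $2^{\Omega(d)}$ |
| Garg et al. (2019) | Parity | 2 | $2^{\Omega(\sqrt d)}$ |
| Lyu et al. (2023) | Parity | Constant | $2^{\Omega(d)}$ |
| Dagan et al. (2019) | Real, fixed dataset | 1 | $\Theta(d)$ |
| Sharan et al. (2019) | Real, error $\eta$ | 1 | $\Omega(d\log\log\frac1\eta)$ |
| OpenAI (2026) | Real, error $\eta$ | 1 | $\Omega(d\log\frac1\eta)$ |
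| Theorem 1 | Real, constant error | $d^{2-\delta}/M$ | $2^{\Omega(d^{\delta/3})}$ |

*Table 1: Lower bounds for linear prediction with limited memory. Memory budgets and data precision differ between rows.*

## 2 Background

**Notations.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $\langle\Xi,Z\rangle=\operatorname{Re}\operatorname{tr}(\Xi^*Z)$. The total variation of a measure $\nu$ is $|\nu|$. The circular complex Gaussian law is $\mathcal{CN}(0,\Sigma)$. A square matrix is *expanding* if its singular values are at least one.

**Policy Evaluation.** A policy in a finite MDP induces a transition matrix $P_\pi$, a reward vector $r_\pi$, and a stationary law $d_\pi$. Let $D_\pi=\operatorname{diag}(d_\pi)$ and $\|v\|_\pi^2=v^\top D_\pi v$. The features $x(s)\in\mathbb R^d$ are the rows of $X$. For discount $\gamma<1$, the value function is $v_\pi=(I-\gamma P_\pi)^{-1}r_\pi$. TD($\lambda$) targets $\hat v_\pi=Xw_*$, where
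$$X^\top D_\pi(I-\gamma\lambda P_\pi)^{-1}\big(r_\pi+\gamma P_\pi Xw_*-Xw_*\big)=0.\tag{1}$$
For average rewards, take $\gamma=1$ and $\lambda<1$, center $r_\pi$, and let $v_\pi$ be the centered differential value function.

**Learners.** A trajectory gives the records $(x(S_t),R_{t+1})$ for $0\le t<T$. A *learner* scans them $K$ times, each time forward or backward, and keeps $M$ words of $L$ bits between records. Its update is any function of its memory, the record, the position, the pass number, and free random bits. Its final memory and random bits determine an arbitrary predictor $v:\mathbb R^d\to\mathbb R$. Finite-precision implementations of online TD($\lambda$), batch TD, gradient TD, and LSTD are all learners.

## 3 Main Results

Throughout, $d$ is even and larger than an absolute constant, and $L=d^4$.

**Assumption 1.** We have $M\ge d$, $K\ge1$, $T\ge2$, and $KM\log_2^3T\le c\,d^2$, where $c>0$ is a small absolute constant.

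**Policy Evaluation.**

**Theorem 1.** *Let Assumption 1 hold. For every learner there is a finite one-action MDP with rewards $\pm1$ and features $\|x(s)\|\le1$, one word per entry, for which the following hold in both settings and for all $\gamma,\lambda$.*

1. *The states are i.i.d., $\|v_\pi\|_\pi=1$, and $\|\hat v_\pi-v_\pi\|_\pi\le2^{-d}$.*
2. *We have $X^\top D_\pi X\succeq2^{-L}I$, and $\mathbb E(x^\top w)^4\le4\big(\mathbb E(x^\top w)^2\big)^2$ for all $w$.*
3. *The learner's predictor satisfies $\mathbb E\min_{a\in\mathbb R}\|v(x(\cdot))+a-v_\pi\|_\pi^2\ge1-2^{-d}$.*

The zero predictor has error one, so the learner gains essentially nothing. Yet an accurate weight vector fits in $O(d)$ words, and the problem is statistically easy. By part 2, after whitening, each entry of the empirical LSTD(0) system has variance $O(1/T)$. Thus one pass, $O(d^2)$ words, and $O(d^2)$ transitions reach any fixed accuracy with probability $0.99$.

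In particular, if $KM\le d^{2-\delta}$, no learner has sample complexity polynomial in $d$ and the logarithm of the condition number.

The theorem also has a consequence that does not mention word length. Treat each bit of $x(s)$, in two's complement, as a separate feature. This gives $d'=d^5$ features in $\{0,1\}$ whose span contains $\hat v_\pi$. A learner with $M'\ge d'$ *bits* then needs $KM'\log^3T=\Omega(d'^{6/5})$.

**Verifying Independence.**

**Theorem 2.** *Let Assumption 1 hold. Suppose a learner reads i.i.d. centered Gaussian vectors in $\mathbb R^d$, each entry truncated to $L$ binary places, and outputs one bit. Then there are two covariance matrices of operator norm at most one on which its acceptance probabilities differ by at most $2^{-d}$. One has rank at most $d/2$, and the other has smallest eigenvalue at least $2^{-L/2}$.*

**Tree Protocols.** A *box* is a deterministic strategy for answering $K$ successive $Q$-bit queries with $Q$-bit replies. Let $\mathcal D$ be the finite set of boxes. A *test* queries a box adaptively at most $K$ times and outputs 0 or 1.

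A *tree protocol* runs on a complete binary tree of height $m$. Each leaf chooses a box as a measurable function of its own sample. Each internal node implements a box by querying each child at most $K$ times in total. A fixed test is applied to the root. Nodes have unlimited memory and computation, and they share random bits. Let $\operatorname{acc}(\Sigma)$ be the acceptance probability when the samples are i.i.d. $\mathcal{CN}(0,\Sigma)$ in $\mathbb C^p$, where $p=d/2$.

Set
$$k=\Big\lfloor\frac{p}{600(m+1)}\Big\rfloor,\qquad n=300k,\qquad \ell=\Big\lfloor\frac L{12m}\Big\rfloor,\qquad\epsilon=2^{-\ell},\qquad\sigma=2^{-6L}.$$
Draw $B_0,\dots,B_m$ independently and uniformly from the unit ball of $\mathbb C^{p\times n}$, and let
$$\Sigma_B=\sum_{j=0}^m\epsilon^{2j}B_jB_j^*.$$
This matrix has rank at most $p/2$.

**Theorem 3.** *Let $m\ge1$, $Q\ge dL$, and $KQm^3\le c_0d^2L$ for a small absolute constant $c_0$. For every tree protocol, every fixed $\Sigma_0\succeq\sigma I$, and every fixed $\rho\in\mathbb C^p$ with $\|\rho\|\le\epsilon^{m+1}$,*
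$$\mathbb E_B\big|\operatorname{acc}(\Sigma_B+\Sigma_0+\rho\rho^*)-\operatorname{acc}(\Sigma_B+\Sigma_0)\big|\le\epsilon^{1/4}.$$

## 4 Related Works

The closest results are the one-pass bounds over the reals in Table 1. Sharan et al. (2019) ask how conditioning affects memory–sample tradeoffs, and Dagan et al. (2019) ask for lower bounds in the statistical setting. The conjecture of Sharan et al. concerns condition numbers polynomial in $d$, which we do not address. Two-party bounds for linear systems (Vempala et al., 2020) imply pass bounds for worst-case data. They do not extend to long i.i.d. streams, where either party can solve the problem alone. The multi-pass bounds of Garg et al. (2019) and Lyu et al. (2023) use extractor properties of discrete problems such as parity.

The proof borrows several ideas.

- Hard instances with many scales appear in Kelner et al. (2022) and in the recursive oracle lower bound of Blanchard (2024).
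- Lemma 3 is a continuous relative of query-to-communication lifting (Göös et al., 2017; Chattopadhyay et al., 2021), and Lemma 9 adapts their density-restoring partition.
- The Fourier estimates follow the energy method for projections and slices of measures (Mattila, 2015).
- Lemma 7 is a Green's formula for the determinant operator studied by Gårding (1947).
- Planting a label by a small shift is a device of Dagan et al. (2019).

Our contribution is to measure a subtree by the minors of its derivative in the covariance, and to show that each new scale halves the order of these minors, even under interaction.

## 5 Proofs of the Main Results

### 5.1 Proof of Theorem 3

By averaging over the shared bits, we may assume that the protocol is deterministic. The symbol $\Gamma$ denotes a factor $\exp(O(d^2(m+K)\log d))$ that may change between occurrences. The hypotheses give $Km^3\le d$, so
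$$\Gamma^{m+2}\le\epsilon^{-1/4},\qquad KQ\le nk\ell/128.\tag{2}$$

For a node, let $f(\Sigma)\in\mathbb R^{\mathcal D}$ be the law of its box, and put
$$f_j(\Sigma)=f\Big(\Sigma+\sum_{i<j}\epsilon^{2i}B_iB_i^*\Big).$$
On $\mathbb C^{\mathcal D}$ define the seminorm $\|u\|_*=\max_\tau|\sum_D\tau(D)u_D|\le\|u\|_1$, where $\tau$ ranges over tests. Let $\partial_H$ be the matrix of derivatives in the entries of $H$, which is well defined by Lemma 5. Our progress measure is
$$\mu(f;j,s)=\sup\ \mathbb E\,\Big\|\det(\partial_H)_{\mathcal I,\mathcal J}\,f_j(\Sigma_0+YHY^*)\big|_{H=I}\Big\|_*.$$
The supremum is over deterministic $\Sigma_0\succeq\sigma I$, deterministic $Y$ with $p$ rows and $\|Y\|_{\rm op}\le8\epsilon^j$, and index sets with $|\mathcal I|=|\mathcal J|\ge s$. Informally, a small value means that the node perceives fewer than $s$ directions at scale $\epsilon^j$.

Merging two subtrees at most doubles this number.

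**Lemma 1.** *A leaf has $\mu(f;0,2)=0$. A node whose children have laws $f',f''$ satisfies*
$$\mu(f;j,2k)\le\Gamma\big(\mu(f';j,k)+\mu(f'';j,k)\big).$$

See Appendix B.1 for the proof. Next, small minors let us recover $f$ from low-rank arguments. Write $\Phi(Y)=f_j(\Sigma_0+YY^*)$.

**Lemma 2.** *For $0\le q<N\le3p$ there is a complex measure $\nu$ on $N\times q$ matrices with singular values in $[\frac12,2]$, with $|\nu|\le\Gamma$, such that*
$$\mathbb E\Big\|\Phi(Y)-\int\Phi(Y\Theta)\,\nu(d\Theta)\Big\|_*\le\Gamma\big(\mu(f;j,q+1)+\epsilon\big)$$
*for all $f$, $j$, $\Sigma_0\succeq\sigma I$, and $Y\in\mathbb C^{p\times N}$ with $\|Y\|_{\rm op}\le4\epsilon^j$. For $N=1$ the integral is $f_j(\Sigma_0)$.*

See Appendix B.2. A low-rank argument leads to the following two-party problem.

**Lemma 3.** *Let $1\le s\le k$, $q=2k$, and $KQ\le ns\ell/128$. Let $G\in\mathbb C^{n\times q}$ and $B\in\mathbb C^{s\times n}$ be independent, with densities at most $\Gamma$ supported in the unit balls. Alice draws a box from a law that depends continuously on $(G,BG+Z)$. Bob knows $B$, queries the box $K$ times, and outputs a complex number of modulus at most one. Let $g(Z)$ be his expected output.*

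*Let $\varpi$ be a complex measure on $\{\|Z\|\le\epsilon\}$ whose Fourier transform vanishes at all matrices of rank below $s$. Then $|\int g\,d\varpi|\le\Gamma\epsilon^{1/2}|\varpi|$.*

See Appendix B.3. Together, Lemmas 2 and 3 show that one more scale undoes the doubling.

**Lemma 4.** *If $1\le s\le k$ and $KQ\le ns\ell/128$, then $\mu(f;j+1,s)\le\Gamma\big(\mu(f;j,2k)+\epsilon^{1/2}\big)$.*

See Appendix B.4. Lemmas 2 and 4 hold for the law of any box determined by at most $2^m$ samples, including boxes with fewer rounds or shorter messages.

By (2), Lemma 1, and Lemma 4 with $s=k$, every node of height $j$ satisfies $\mu(f;j,k)\le\Gamma^j\epsilon^{1/2}$. Regard the final output as a box with one round and one-bit messages, and let $f^{\rm out}$ be its law. Every test of this box is a test of the root, so $\mu(f^{\rm out};m,2k)\le\Gamma^m\epsilon^{1/2}$.

For this box Lemma 4 applies with $s=1$, and gives $\mu(f^{\rm out};m+1,1)\le\Gamma^{m+1}\epsilon^{1/2}$. Lemma 2 with $N=1$, $j=m+1$, and $Y=\rho$ now bounds the expectation in Theorem 3 by $\Gamma^{m+2}\epsilon^{1/2}\le\epsilon^{1/4}$. ∎

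### 5.2 Proof of Theorem 1

Let $m=\lceil\log_2(T+1)\rceil$ and place the records at the leaves in order. A tree protocol simulates each pass in one round. A node receives the memory and the direction, hands them to its two children in turn, and returns the resulting memory. One more round delivers the final memory to an unused leaf. For small $c$, Assumption 1 implies the hypotheses of Theorem 3 with $K+1$ rounds and $Q=ML+1$.

**The instance.** Let $\Sigma_0=\epsilon^{2m+6}I$, and let $e_1$ be the first coordinate vector. Draw $g\sim\mathcal{CN}(0,\Sigma_B+\Sigma_0)$ and an independent uniform sign $y$. Set
$$u=\epsilon\,(g+y\,\epsilon^{m+2}e_1)\in\mathbb C^p=\mathbb R^d.$$
If $\|u\|<1$, obtain $x$ by rounding each real coordinate of $u$ toward zero to a multiple of $2^{1-L}$. Otherwise set $x=0$. The state is $(x,y)$, drawn afresh at each step. Its feature vector is $x$ and its reward is $y$.

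The law of the state is symmetric under negation, so $P_\pi X=0$ and $P_\pi r_\pi=0$. Hence $v_\pi=y$ in both settings. By (1), $\hat v_\pi$ is the orthogonal projection of $y$ onto the features.

For a unit vector $w$, the variable $w^\top u$ is a Gaussian plus an independent multiple of $y$. Its kurtosis is at most 3, and its variance is at least $\epsilon^{2m+8}/2\ge2^{-5L/6-1}$. Gaussian tails give $(\mathbb E\|x-u\|^4)^{1/4}\le3\sqrt d\,2^{-L}$. Part 2 follows.

The range of $\Sigma_B$ is a uniformly random subspace of dimension at most $p/2$. With probability at least $0.99$, the component $w_0$ of $e_1$ orthogonal to it has norm at least $\frac12$. In that event, $\operatorname{Re}(w_0^*u)/(\epsilon^{m+3}\|w_0\|^2)$ equals $y$ plus noise of standard deviation at most $\sqrt2\,\epsilon$. Including the rounding error, $\|\hat v_\pi-v_\pi\|_\pi\le2\epsilon$. This gives part 1.

**The reduction.** By symmetry, the odd part $(v(x)-v(-x))/2$ is at least as close to $y$ as $v+a$ is, for any $a$. Clipping it to $[-1,1]$ reduces the error further. Call the result $\bar v$.

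The protocol builds the records from its samples and shared random signs. The unused leaf builds a fresh pair $(x,y)$ and accepts with probability $(1+y\bar v(x))/2$.

Take $\rho=\epsilon^{m+1}e_1$. When $\rho\rho^*$ is added to the covariance, the laws of $u$ given $y=1$ and $y=-1$ are within total variation distance $2\epsilon$. In that case $|\mathbb E\,y\bar v(x)|\le2\epsilon$. For the actual instance, Theorem 3 therefore gives
$$\mathbb E_B\,|\mathbb E[y\bar v(x)\mid B]|\le2\epsilon+2\epsilon^{1/4}.$$
Fix $B$ such that part 1 holds and $|\mathbb E\,y\bar v(x)|\le3\epsilon^{1/4}$. Then $\mathbb E(\bar v(x)-y)^2\ge1-6\epsilon^{1/4}\ge1-2^{-d}$. ∎

### 5.3 Proof of Theorem 2

Simulate the learner as above, and apply Theorem 3 once for each coordinate vector. On average over $B$, the acceptance probabilities under $\Sigma_B+\sigma I$ and $\Sigma_B+(\sigma+\epsilon^{2m+2})I$ differ by at most $p\epsilon^{1/4}$. Fix $B$ such that they differ by at most $2p\epsilon^{1/4}$ and every row of $B_0$ has norm at least $\epsilon$.

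Each real coordinate has standard deviation at least $\epsilon/2\ge2^{-L}$ under $\Sigma_B$. Adding independent noise of covariance $\sigma I$ therefore changes its truncation with probability $O(2^{-2L})$. A union bound over the $dT$ coordinates lets us replace $\Sigma_B+\sigma I$ by $\Sigma_B$. The real forms of $\Sigma_B$ and $\Sigma_B+(\sigma+\epsilon^{2m+2})I$ have the stated properties. ∎

## 6 Conclusion

For arbitrary features and polynomially many samples, repeated sweeps can at best trade passes for memory one for one, up to logarithms. Three questions remain open. Our instances have exponentially large condition numbers, and we do not know whether the full tradeoff holds with polylogarithmic word length. The passes are ordered, so replay with random access is not covered. Finally, LSTD matches the bound at $K=1$, but we do not know a matching algorithm with linear memory.

## A Auxiliary Lemmas and Notations

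Let $\Gamma_0$ denote a factor $d^{O(d^2)}$ and $\Gamma_1$ a factor $(d2^m)^{O(d)}$. Both $\Gamma_0^{2K}$ and $\Gamma_1^{3p}$ have the form $\Gamma$.

**Lemma 5.** *Let $\Sigma_1\succ0$ and $F(H)=f(\Sigma_1+YHY^*)$. Then $F$ extends holomorphically to $\|H-I\|_{\rm op}\le1/(4p2^m)$, with $\|F\|_1\le2$. Every minor of $\partial_H$, applied to $F$ at $I$, has $\ell_1$ norm at most $\Gamma_1$. Minors of order above $p$ vanish.*

*Proof.* After whitening by $\Sigma_1+YY^*$, the covariance is $I+E$ with $\|E\|_{\rm op}\le\eta=1/(4p2^m)$. The Gaussian density is holomorphic in $E$. We have $|\det(I+E)|\ge(1-\eta)^p$, and the Hermitian part of $(I+E)^{-1}$ is at least $\frac{1-2\eta}{1-\eta}I$. The joint density of the samples thus has $L^1$ norm at most $(1-2\eta)^{-p2^m}\le2$.

By the chain rule, $\partial_H$ factors through a $p\times p$ matrix of commuting derivatives, so larger minors vanish. Cauchy's estimates bound the others. ∎

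**Lemma 6.** *Let $F$ be as above, with $H$ of size $N\le3p$, and let $\varrho=1/(200p^22^m)$. There is a $C^1$ function $\psi$, supported in $[-\varrho,\varrho]$ and independent of $F$, with the following property. For a set $\mathcal E$ of positions, let $\Lambda-I$ range over matrices supported in $\mathcal E$. Let $\Psi(\Lambda)$ be the product of $\psi$ over the real and imaginary parts of these entries. For every $\mathcal F\subseteq\mathcal E$,*
$$\Big\|\partial_H^{\mathcal F}F(I)-(-1)^{|\mathcal F|}\int F(\Lambda\Lambda^*)\,\partial_\Lambda^{\mathcal F}\Psi\,d\Lambda\Big\|_1\le C\epsilon,\qquad|\partial_\Lambda^{\mathcal F}\Psi|\le C,$$
*where $C=(d2^m)^{O(|\mathcal E|)}$. Here $\partial^{\mathcal F}$ differentiates once in each position of $\mathcal F$, and $\partial_\Lambda$ is the holomorphic Wirtinger derivative.*

*Proof.* With Legendre polynomials $P_i$, define on $[-1,1]$
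$$\psi_0(t)=(1-t^2)^2\sum_{i\le\ell+4}(i+\tfrac12)P_i(0)P_i(t),$$
and set $\psi(t)=\psi_0(t/\varrho)/\varrho$. Then $\int\psi u=u(0)$ for polynomials $u$ of degree at most $\ell$, and $|\psi_0|,|\psi_0'|\le\ell^{O(1)}$.

Since $\partial_\Lambda$ holds $\Lambda^*$ fixed, $\partial_\Lambda^{\mathcal F}F(\Lambda\Lambda^*)$ equals $\partial_H^{\mathcal F}F$ at the identity. Integration by parts makes the formula exact for the degree-$\ell$ Taylor polynomial of $F(\Lambda\Lambda^*)$ in the real coordinates of $\Lambda-I$. By Lemma 5, this function is bounded by 2 on the complex polydisc of radius $2\varrho$. Its Taylor remainder on the support of $\Psi$ is thus at most $2^{1-\ell}=2\epsilon$. ∎

**Lemma 7.** *Let $F$ be smooth near the set of $N\times N$ matrices $0\preceq H\preceq I$. Let $[\theta,\Theta]$ be Haar unitary, with first column $\theta$. Write $\mathsf e_i$ for the sum of the principal minors of order $i$, and $c_i=(N-1-i)!/(N-1)!$. Then*
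$$F(I)=\int_0^1\frac{t^{N-1}}{(N-1)!}\,\mathbb E\,(\det\partial_H\,F)(I-t\theta\theta^*)\,dt+\sum_{i<N}c_i\,\mathbb E\,\mathsf e_i(\partial_{H'})F(\Theta H'\Theta^*)\big|_{H'=I}.$$

*Proof.* By power series expansion and polynomial approximation, it suffices to treat $F(H)=e^{\operatorname{tr}(AH)}$ with $A$ Hermitian. By unitary invariance, take $A=\operatorname{diag}(x)$.

The vector $u=(|\theta_l|^2)_l$ is uniform on the simplex. Let $y_l$ be the $i$th elementary symmetric polynomial of $x$ with $x_l$ deleted. The identity $\det(z+\Theta^*A\Theta)=\det(z+A)\,\theta^*(z+A)^{-1}\theta$ gives $\mathsf e_i(\Theta^*A\Theta)=u\cdot y$. Put
$$a_i(t)=\mathbb E\big[e^{-t\,u\cdot x}\,u\cdot y\big],\qquad\delta_i=\mathsf e_i(A)a_0-a_i.$$
Thus $\delta_0=0$ and $\delta_N=a_0\det A$.

The vector field $(u_l(y_l-u\cdot y))_l$ is tangent to every face of the simplex and has divergence $\sum_ly_l-Nu\cdot y$. Multiplying it by $e^{-tu\cdot x}$ and applying the divergence theorem gives
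$$ta_i'+ia_i=(N-i)\delta_i-t\delta_{i+1}.$$
Multiply by $c_it^{i-1}$ and sum over $i<N$. Since $(N-i)c_i=c_{i-1}$, the sum telescopes:
$$\frac d{dt}\sum_{i<N}c_it^ia_i=-\frac{t^{N-1}}{(N-1)!}\,a_0\det A.$$
Integrate over $[0,1]$ and multiply by $e^{\operatorname{tr}A}$. ∎

For the next two lemmas, take $s,q$ from Lemma 3 and put $h=s+q\le n/100$. For $\Xi\in\mathbb C^{s\times q}$ let $D(\Xi)=\det(I+\Xi\Xi^*)$. Hua's integral (Hua, 1963) states that
$$\int D(\Xi)^{-h}d\Xi=\pi^{sq}\prod_{i=0}^{s-1}\frac{i!}{(q+i)!}\le\Gamma_0.\tag{3}$$
For complex measures $\alpha$ in the variable $G$ and $\beta$ in the variable $B$, both on the unit balls, define
$$\|\alpha\|_\Xi^2=\iint e^{-\|(G-G')\Xi^*\|^2}d\alpha\,d\bar\alpha,\qquad\|\beta\|_\Xi^2=\iint e^{-\|\Xi^*(B-B')\|^2}d\beta\,d\bar\beta.$$
These are Hilbert seminorms. Multiplying a positive measure by a function of modulus at most one does not increase them.

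For a positive measure $\nu$ of either kind, let $\mathsf N(\nu)=\int D(\Xi)^{n/4}\|\nu\|_\Xi\,d\Xi$. Integrating over $\|\Xi\|\le1$ shows that $|\nu|\le\Gamma_0\mathsf N(\nu)$. Call $\nu$ *spread* if
$$\|\nu\|_\Xi\le\Gamma_0|\nu|\,D(\Xi)^{-7n/16}\quad\text{for all }\Xi.$$
By (3), a spread measure has $\mathsf N(\nu)\le\Gamma_0|\nu|$. Both lemmas below also hold with the two sides exchanged, by transposition.

**Lemma 8.** *Let $\alpha,\beta$ be positive. Let $u(G)=\int\phi(B)e^{i\langle\Xi,BG\rangle}d\beta$, where $\phi$ takes values in the unit ball of a Hilbert space. Then*
$$\int\|u\|\,d\alpha\le\Gamma_0D(\Xi)^{n/2}\|\alpha\|_\Xi\|\beta\|_\Xi.$$

*Proof.* After unitary changes of variables, $\Xi$ is diagonal with entries $\xi_j\ge0$, padded by zeros. Tile $\mathbb C^{n\times q}$ by cells of side $(1+\xi_j^2)^{-1/2}$ in each real coordinate of column $j$. Each cell has volume $D(\Xi)^{-n}$, and $\sum\alpha(\text{cell})^2\le e^{2nq}\|\alpha\|_\Xi^2$.

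On an interval of length $a$, we have $\sup\|u\|^2\le\frac2a\int(\|u\|^2+a^2\|u'\|^2)$. Apply this in every coordinate. Each scaled derivative multiplies $\phi$ by a factor of modulus at most one, so it yields a function $\tilde u$ of the same form.

On the cells that meet the unit ball, Lebesgue measure is at most $\Gamma_0$ times the Gaussian law of variance 2 per real coordinate. Under that law, $\mathbb E\|\tilde u\|^2\le\|\beta\|_\Xi^2$. Summing over these cells gives $\sum\sup_{\rm cell}\|u\|^2\le\Gamma_0D(\Xi)^n\|\beta\|_\Xi^2$. Cauchy–Schwarz finishes the proof. ∎

**Lemma 9.** *Let $\alpha$ be a finite positive measure on pairs $(G,V)\in\mathbb C^{n\times q}\times\mathbb C^{s\times q}$ with $\|G\|,\|V\|\le1$. Suppose its $G$-marginal has bounded density. Then $\alpha$ is a countable sum of restrictions $\alpha_a$ to disjoint sets, with centers $G_a,V_a$ of norm at most 2 and expanding matrices $H_a$, such that:*

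1. *On piece $a$, both $\hat G=(G-G_a)H_a$ and $\hat V=(V-V_a)H_a$ have norm at most one, and $\alpha_a$ is spread in the variable $\hat G$.*
2. *We have $\sum_a|\alpha_a|^{1/2}|\det H_a|^{-0.9n}\le3|\alpha|^{1/2}$.*

*Proof.* Consider the sets $\{\|(G-G')H\|\le1,\ \|(V-V')H\|\le1\}$ with $H$ expanding. Score each by its remaining mass times $|\det H|^{1.8n}$. Remove a set whose score is at least half the supremum, and repeat.

Let $R_a$ be the mass remaining before piece $a$ is removed. Comparison with $H=I$ and the density bound give
$$\tfrac12R_a|\det H_a|^{-1.8n}\le|\alpha_a|\le C_\alpha|\det H_a|^{-2n}.$$
So $|\alpha_a|$ stays bounded below as long as $R_a$ does, and the pieces exhaust $\alpha$. The sum in part 2 is at most $\sqrt2\sum_a|\alpha_a|/\sqrt{R_a}\le2\sqrt2\,|\alpha|^{1/2}$.

For part 1, let $H=(I+\Xi^*\Xi)^{1/2}$. Tile the spaces of $\hat GH$ and $\hat VH$ by cubes of diameter one. Since $H_aH$ is expanding, near-maximality bounds the $\alpha_a$-mass of each pair of cubes by $2|\alpha_a|D(\Xi)^{-0.9n}$. The variable $\hat VH$ meets at most $\Gamma_0D(\Xi)^s$ cubes. Also $\|(\hat G-\hat G')\Xi^*\|^2\ge\|(\hat G-\hat G')H\|^2-4$. Summing the Gaussian kernel over cubes gives
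$$\|\alpha_a\|_\Xi^2\le\Gamma_0|\alpha_a|^2D(\Xi)^{h-0.9n},$$
and $0.9n-h\ge7n/8$. ∎

## B Proofs in Section 5.1

### B.1 Proof of Lemma 1

One sample has characteristic function $e^{-\xi^*\Sigma\xi/4}$. On this function, $\partial_H$ acts as multiplication by a constant matrix of rank at most one. Minors of order at least two therefore annihilate the density, which proves the claim for leaves.

At an internal node, the children are independent given the covariance, so $f=f'\circ f''$ for a bilinear map $\circ$. Once the box of one child is fixed, a test of the node becomes a test of the other child. Hence
$$\|u'\circ u''\|_*\le\min\big\{\|u'\|_*\|u''\|_1,\ \|u'\|_1\|u''\|_*\big\}.$$
The Leibniz rule and Laplace expansion write a minor of order between $2k$ and $p$ as at most $4^p$ signed products of complementary minors of the children. In each product, one factor has order at least $k$. Lemma 5 bounds the other by $\Gamma_1$ in $\ell_1$, for every $B$. ∎

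### B.2 Proof of Lemma 2

We first remove one column, assuming only $\|Y\|_{\rm op}\le8\epsilon^j$. Apply Lemma 7 to $F(H)=f_j(\Sigma_0+YHY^*)$, and write $\mu=\mu(f;j,q+1)$.

At $H_t=I-t\theta\theta^*$, the quantity $\det(H_t)(\det\partial_H\,F)(H_t)$ is the full minor associated with $YH_t^{1/2}$. Thus
$$\mathbb E\|(\det\partial_H\,F)(H_t)\|_*\le\mu/(1-t).$$
Alternatively, subtract $\frac{\sigma}{100}Y\theta\theta^*Y^*$ from $\Sigma_0$ and add $\frac\sigma{100}\theta\theta^*$ to $H_t$. The base stays positive definite, so Lemma 5 gives the bound $\Gamma_1/\sigma$. Splitting the integral at $1-t=\sigma\epsilon$ bounds the first term of Lemma 7 by $\mu\log\frac1{\sigma\epsilon}+\Gamma_1\epsilon$.

The second term consists of at most $\Gamma_1$ monomials, each involving fewer than $N$ positions. Apply Lemma 6 to each with $\mathcal E=\mathcal F$. Up to error $\Gamma_1\epsilon$, the term becomes an integral of $\Phi(Y\Theta\Lambda)$ against a fixed measure of total variation at most $\Gamma_1$. The singular values of $\Theta\Lambda$ lie within $1/(10p)$ of one.

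Repeat this step $N-q\le3p$ times. The products have singular values in $[\frac12,2]$, so the norm condition holds at every step. The total variations multiply to at most $\Gamma$, and the errors add to at most $\Gamma(\mu+\epsilon)$. ∎

### B.3 Proof of Lemma 3

Let $\alpha,\beta$ be the laws of $G,B$. Partition the ball of radius 2 in $\mathbb C^{s\times q}$ into finitely many small cells. By uniform continuity, we may assume that Alice uses only the cell of $BG+Z$, which changes $g$ by at most $\epsilon$.

For a cell $c$, run the conversation with Alice's cell fixed to $c$. Let $\varphi^c$ be the density of the complex measure $\mathbb E[\text{output}\cdot\mathbf 1\{BG\in\cdot\}]$. Then
$$g(Z)=\sum_c\int_c\varphi^c(z-Z)\,dz.$$
Fix $c$. It suffices to find a bounded version $\varphi$ of $\varphi^c$ such that, for every $z$,
$$\Big|\int\varphi(z-Z)\,\varpi(dZ)\Big|\le\Gamma\epsilon^{1/2}|\varpi|.\tag{4}$$

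**Step 1: Refining the conversation.** After each message we write $\alpha\times\beta$ as a countable sum of *rectangles* $\alpha_v\times\beta_v$, each belonging to one transcript. Rectangle $v$ is carried by a product set contained in that of its parent. On this set,
$$H_v'(BG-z_v)H_v=\tilde B\tilde G+U+V,\qquad\tilde B=H_v'(B-B_v),\quad\tilde G=(G-G_v)H_v.\tag{5}$$
Here $H_v,H_v'$ are expanding, $U$ is a function of $B$, and $V$ is a function of $G$. The matrices $\tilde B,\tilde G,U,V$ have norm at most one. Seminorms are computed in the variables $\tilde B,\tilde G$. Initially $H_v$ and $H_v'$ are identities and all offsets vanish.

Suppose Alice speaks. Split $\alpha_v$ according to the conditional probabilities of her message. Then split each part by Lemma 9, applied to $(\tilde G,V)$. On piece $a$,
$$(\tilde B\tilde G+U+V)H_a=\tilde B\hat G+\hat V+(\tilde BG_a+U+V_a)H_a.$$
Split $\beta_v$ according to the point $\zeta$ of the grid $n^{-1}\mathbb Z[i]^{s\times q}$ nearest to the last term, and let the remainder be the new $U$. There are at most $\Gamma_0|\det H_a|^{2s}$ values of $\zeta$. This restores (5) with $H_vH_a$ in place of $H_v$.

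Bob's messages are treated symmetrically. After each message, the speaker's measure is spread.

Put
$$J_v=|\det H_v'|^{2q}|\det H_v|^{2s},\qquad\Delta_v=|\det H_v'\det H_v|,\qquad m_v=|\alpha_v||\beta_v|.$$
Define the weight $\omega_v=J_v|\alpha_v|\mathsf N(\beta_v)$ if Alice spoke last, and $\omega_v=J_v|\beta_v|\mathsf N(\alpha_v)$ if Bob did. Initially, treat Alice as the last speaker. The density bounds give $\|\alpha\|_\Xi,\|\beta\|_\Xi\le\Gamma D(\Xi)^{-n/2}$. So the initial weight is at most $\Gamma$, and the initial measures are spread with $\Gamma$ in place of $\Gamma_0$.

**Step 2: The weight near a point stays bounded.** Say that $v$ is *near* $z$ if $\|H_v'(z-BG)H_v\|\le1$ for some point of its product set. By (5), this norm is then at most 7 on the whole set. If a rectangle is near $z$, so is its parent. We claim that at every stage
$$\sum_{v\text{ near }z}\omega_v\le\Gamma\quad\text{for all }z.\tag{6}$$

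Suppose Alice speaks at $v$, so $\beta_v$ is spread. Let $\tilde z=H_v'(z-z_v)H_v$. A child $v'$ from piece $a$ can be near $z$ only if $\|\tilde zH_a-\zeta\|\le4$. Each piece thus has at most $\Gamma_0$ such children. For each of them and every $G$ in the piece,
$$|\det H_a|^{2s}\beta_{v'}\le\chi(\tilde B\tilde G+U)\,\beta_v,\qquad\chi(y)=|\det H_a|^{2s}e^{49-\|(\tilde z-V-y)H_a\|^2}.$$
Since $\int\chi\le\Gamma_0$, Fourier inversion gives, for every $\Xi'$,
$$|\det H_a|^{2s}\|\beta_{v'}\|_{\Xi'}\le\Gamma_0\int\big\|e^{i\langle\Xi,\tilde B\tilde G+U\rangle}\beta_v\big\|_{\Xi'}\,d\Xi.$$
Integrate against $\alpha_a$, and sum over all messages, pieces, and near children. We obtain
$$\sum_{v'\text{ near }z}\omega_{v'}\le\Gamma_0J_v\iint D(\Xi')^{n/4}\,\mathcal S(\Xi,\Xi')\,d\Xi\,d\Xi',\tag{7}$$
where $\mathcal S(\Xi,\Xi')=\int\|e^{i\langle\Xi,\tilde B\tilde G+U\rangle}\beta_v\|_{\Xi'}\,d\alpha_v$.

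We bound $\mathcal S$ in two ways. First, drop the phase. Second, apply Lemma 8, taking $\phi$ to be $e^{i\langle\Xi,U\rangle}$ times the unit-norm feature map of the Gaussian kernel for $\Xi'$. Because $\beta_v$ is spread,
$$\mathcal S\le\Gamma_0|\beta_v|\min\big\{|\alpha_v|D(\Xi')^{-7n/16},\ D(\Xi)^{n/16}\|\alpha_v\|_\Xi\big\}.$$
Use $\min\{x,y\}\le x^{3/4}y^{1/4}$ and Hölder's inequality in $\Xi$. The double integral in (7) is at most
$$\Gamma_0|\beta_v|\,|\alpha_v|^{3/4}\,\mathsf N(\alpha_v)^{1/4}\Big(\int D^{-n/16}\Big)^{3/4}\int D^{-5n/64}\ \le\ \Gamma_0|\beta_v|\,\mathsf N(\alpha_v),$$
by (3). The near children therefore have total weight at most $\Gamma_0\omega_v$, or $\Gamma\omega_v$ for the first message. There are $2K$ messages, which proves (6).

**Step 3: Large expansion is rare.** Consider the potential $\sum_vm_v^{1/2}\Delta_v^{-0.9n-h}$. Splitting by a message multiplies a sum of square roots of masses by at most $2^{Q/2}$. Splitting by $\zeta$ multiplies it by at most $\Gamma_0|\det H_a|^h$. With part 2 of Lemma 9, each message multiplies the potential by at most $\Gamma_02^{Q/2}$. Its final value is thus at most $\Gamma2^{KQ}$.

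The density bounds and (5) give $m_v^{1/2}\le\Gamma\Delta_v^{-n}$. Also $J_v\le\Delta_v^{2h}$. Call a final rectangle *bad* if $\Delta_v\ge\epsilon^{-s/4}$, and *good* otherwise. Since $0.1n-3h\ge n/16$,
$$\sum_{v\text{ bad}}J_vm_v\le\Gamma\,2^{KQ}\epsilon^{ns/64}\le\Gamma\epsilon^{1/2}.$$

Alice speaks last. If a final rectangle $v$ has parent $u$, then $\mathsf N(\beta_v)\le\mathsf N(\beta_u)\le\Gamma_0|\beta_u|$. The children from one piece $a$ share $J_v$ and $\Delta_v$, and their masses sum to $|\alpha_a||\beta_u|$. At most $\Gamma_0$ of them are near $z$. Hence, for all $z$,
$$\sum_{v\text{ bad, near }z}\omega_v\le\Gamma_0\sum_{v\text{ bad}}J_vm_v\le\Gamma\epsilon^{1/2}.\tag{8}$$

**Step 4: Good rectangles are almost annihilated.** On a final rectangle, weight $\alpha_v\times\beta_v$ by Bob's output and push it forward under $\tilde B\tilde G+U+V$. By Lemma 8 and the spreadness of $\alpha_v$, the Fourier transform of this measure has modulus at most $\Gamma_0|\alpha_v|D(\Xi)^{n/16}\|\beta_v\|_\Xi$. Since $\|\Xi\|^2\le D(\Xi)$, it has a density $\tilde\varphi_v$ whose supremum and Lipschitz constant are at most $\Gamma_0|\alpha_v|\mathsf N(\beta_v)$.

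Set $\varphi_v(z)=J_v\tilde\varphi_v(H_v'(z-z_v)H_v)$. This vanishes unless $v$ is near $z$. By (6), $\varphi=\sum_v\varphi_v$ is a bounded version of $\varphi^c$. By (8), the bad rectangles contribute at most $\Gamma\epsilon^{1/2}|\varpi|$ to (4).

For a good rectangle, $H_v'$ and $H_v$ together have fewer than $s$ singular values above $\epsilon^{-1/4}$. Let $\Pi'$ project onto the corresponding right singular vectors of $H_v'$, and $\Pi$ onto the corresponding left singular vectors of $H_v$. Define
$$Z_v=Z-(I-\Pi')Z(I-\Pi).$$
The map $Z\mapsto Z_v$ is an orthogonal projection onto a space of matrices of rank below $s$. The image of $\varpi$ under it has zero Fourier transform, so
$$\int\varphi_v(z-Z_v)\,\varpi(dZ)=0.$$
Moreover, $\|H_v'(Z-Z_v)H_v\|\le\epsilon^{1/2}$. Therefore
$$|\varphi_v(z-Z)-\varphi_v(z-Z_v)|\le\Gamma_0\,\epsilon^{1/2}\,\omega_v\,\mathbf 1\{v\text{ near }z-Z\}.$$
Summing over the good rectangles with (6) proves (4). ∎

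### B.4 Proof of Lemma 4

Consider a minor in the definition of $\mu(f;j+1,s)$, with base $\Sigma_0$, matrix $R$, and index sets $\mathcal I,\mathcal J$. By Lemma 5 we may assume that its order is at most $p$. After absorbing unused columns into $\Sigma_0$, the matrix $R$ has at most $2p$ columns.

Let $Y=[\epsilon^jB_j,\,R]$. It has $N\le3p$ columns, and $\|Y\|_{\rm op}\le2\epsilon^j$. Our minor is a minor of $f_j(\Sigma_0+YHY^*)$ whose indices lie in the block of $R$.

Apply Lemma 6 with all $N^2$ positions. Then, conditionally on $B_j$, apply Lemma 2 to $Y\Lambda$ with $q=2k$. Up to an expected error $\Gamma(\mu(f;j,2k)+\epsilon)$, the minor equals
$$\pm\iint\Phi(Y\Lambda\Theta)\,\det(\partial_\Lambda)_{\mathcal I,\mathcal J}\Psi(\Lambda)\,d\Lambda\,\nu(d\Theta).$$

Choose $\mathcal I_0\subseteq\mathcal I$ of size $s$. Divide the rows of $\Lambda$ into the first $n$ rows $\Lambda_1$, the rows $\Lambda_2$ indexed by $\mathcal I_0$, and the remaining rows $\Lambda_3$. Laplace expansion along $\mathcal I_0$ writes the kernel as at most $2^p$ products $\psi_1(\Lambda_1)\psi_2(\Lambda_2)\psi_3(\Lambda_3)$, with each factor bounded by $\Gamma$. The factor $\psi_2$ is an order-$s$ minor of $\partial_{\Lambda_2}$ applied to a compactly supported function.

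Fix one product, together with $\Theta$, $\Lambda_3$, and $B_0,\dots,B_{j-1}$. Let $E\in\mathbb C^{p\times s}$ be an isometry whose range contains the columns $R_{\mathcal I_0}$. Write $B_j=EB+B^\perp$ with $B=E^*B_j$. The law of $(B,B^\perp)$ is at most $\Gamma$ times the product of the uniform laws on their unit balls. We may therefore fix $B^\perp$ and take $B$ uniform.

Set
$$G=\Lambda_1\Theta/n,\qquad Z=\epsilon^{-j}E^*R_{\mathcal I_0}\Lambda_2\Theta/n.$$
Then $\|G\|\le1$, $\|Z\|\le\epsilon$, and
$$Y\Lambda\Theta=n\epsilon^j\big(E(BG+Z)+B^\perp G\big)+\text{a fixed matrix}.$$
So $\Phi(Y\Lambda\Theta)$ is a law on boxes that depends continuously on $(G,BG+Z)$.

Since $\Theta$ has singular values at least $\frac12$, the factor $\psi_1$ induces a signed density for $G$ bounded by $\Gamma$. This is a linear combination, with coefficients at most $\Gamma$, of two probability densities allowed in Lemma 3.

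The factor $\psi_2$ induces a measure $\varpi$ for $Z$ with $|\varpi|\le\Gamma$. By integration by parts, its Fourier transform at $\Xi$ is a multiple of an order-$s$ minor of $\Theta\Xi^*E^*R_{\mathcal I_0}$. It therefore vanishes whenever $\Xi$ has rank below $s$.

For each $B$, let Bob run the test that attains the seminorm of $\iint\Phi(Y\Lambda\Theta)\psi_1\psi_2\,d\Lambda_1d\Lambda_2$. Let him multiply its output by the phase that makes the value nonnegative. Lemma 3 bounds the expectation of this seminorm by $\Gamma\epsilon^{1/2}$. Integrating over the fixed variables and summing over the products costs another factor $\Gamma$. ∎
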